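# GENERIC CONVERGENCE OF THE BFGS OPERATORS TO THE TRUE HESSIAN WHEN THE INITIAL ERROR IS COMPACT

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the operators generated by the unmodified BFGS method in a separable Hilbert space. We assume that the iterates approach a nondegenerate minimizer with summable errors, that the Hessian is Lipschitz continuous at that point, that the step length is eventually one, and that the initial operator error is compact. We show that the operators converge in norm, and in the Hilbert–Schmidt norm if the initial error is Hilbert–Schmidt.

The main result identifies the limit. Suppose that the objective is real analytic and that the step lengths come from a fixed countable set, as in backtracking. Then the limit is the true Hessian for every pair of initial point and initial operator outside countably many Lipschitz hypersurfaces. In finite dimensions this includes almost every pair. A corresponding statement holds for a fixed initial pair and generic higher-order terms of the objective. The results are applied to coefficient identification in a semilinear parabolic equation.

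## 1. Introduction

The BFGS method produces approximate minimizers $x_k$ and approximations $B_k$ to the inverse Hessian $\Lambda=f''(x^*)^{-1}$. In parameter identification both are of interest, because $\Lambda$ describes the sensitivity of the estimate and serves as its approximate covariance.

Yu [15] applied the method to a parabolic identification problem. He proved local linear convergence of $x_k$ by showing that the Hilbert–Schmidt norm of $B_k-\Lambda$ stays small if it is small initially. In this paper we ask whether that norm tends to zero. The relevant earlier results are the following:

(1) superlinear convergence of $x_k$, proved by Broyden, Dennis and Moré [3] in finite dimensions and by Griewank [8] in Hilbert space for a compact initial error;

(2) the fact that superlinear convergence can occur although the quasi-Newton matrices do not tend to the Hessian, see Dennis and Moré [6];

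(3) the theorem of Ge and Powell [7], extended by Stoer [14], that in finite dimensions and with unit steps the matrices have some limit, which Ge and Powell identified for quadratic functions;

(4) convergence of secant matrices under hypotheses on the steps, chiefly uniform linear independence, see Schuller [13], Conn, Gould and Toint [5] and Boggs and Tolle [2];

(5) convergence to the Hessian for modified methods, which update along greedy or random directions instead of the steps, see Rodomanov and Nesterov [12] and Lin, Ye and Zhang [11].

These results leave open whether the failure in (2) is typical for the classical method on a nonquadratic function. We show that it is exceptional.

We consider runs that converge to a nondegenerate minimizer with summable errors and eventually take unit steps. The Hessian is Lipschitz continuous at the minimizer, and $B_0-\Lambda$ is compact but need not be small. In Section 2 we prove that $B_k$ then converges in norm. In Section 3 we restrict the step lengths to a countable set and prove the main theorem: for real analytic $f$, the pairs $(x_0,B_0)$ leading to a limit other than $\Lambda$ lie in countably many Lipschitz hypersurfaces. In particular,

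> for every strongly convex real analytic function on $\mathbb R^d$, the BFGS method with Armijo step halving satisfies $B_k\to f''(x^*)^{-1}$ for almost every $(x_0,B_0)$.

To our knowledge this is new in finite dimensions as well. We also prove a version in which $(x_0,B_0)$ is fixed and the objective is generic. Section 4 treats the parabolic problem of [15].

The idea of the main proof is as follows. Suppose that an error persists in $B_k$. Two runs whose difference points along a dominant eigenvector of that error can then approach each other only linearly. But both runs converge superlinearly to $x^*$. Hence no two exceptional runs differ in such a direction, and the exceptional set lies in a Lipschitz graph.

The study of the eigenvalues of the error goes back to [7]. The plan of confining a trapped set to a hypersurface and pulling it back by the iteration is familiar from the avoidance of saddle points by gradient descent [10]. Here the iteration is singular at the limit, and in infinite dimensions it need not be locally invertible anywhere, so both parts of the plan need different arguments.

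We give no rate for the convergence of $B_k$. The genericity results do not cover exact or interpolating line searches.

## 2. Convergence of the quasi-Newton operators in Hilbert spaces

Let $H$ be a real separable Hilbert space, of finite or infinite dimension. Throughout Sections 2 and 3 we make the assumptions of [15].

**H1** $f$ is twice continuously Fréchet differentiable on an open convex set $D_0\subset H$.

**H2** There are $x^*\in D_0$ and $L\ge0$ with $f'(x^*)=0$ and $\|f''(x)-f''(x^*)\|\le L\|x-x^*\|$ on $D_0$.

**H3** The form $f''(x^*)$ is coercive.

The BFGS method does not depend on the inner product used to identify $H'$ with $H$. We therefore take $f''(x^*)$ as the inner product $(\cdot,\cdot)$, adjust $L$ accordingly, and move $x^*$ to the origin. Writing $g$ for the gradient and $G$ for the Hessian, we have $\Lambda=G(0)=I$ and

$$\|G(x)-I\|\le L\|x\|,\qquad \|g(x)-x\|\le L\|x\|^2. \tag{2.1}$$

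Put $(a\otimes b)h=(b,h)a$. Given $x_0\in D_0$ and a selfadjoint coercive operator $B_0$, the method is

$$s_k=-t_kB_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k,\qquad B_{k+1}=\mathcal U(B_k,s_k,y_k), \tag{2.2}$$

where $g_k=g(x_k)$, $t_k>0$ and

$$\mathcal U(B,s,y)=\Big(I-\frac{s\otimes y}{(y,s)}\Big)B\Big(I-\frac{y\otimes s}{(y,s)}\Big)+\frac{s\otimes s}{(y,s)}.$$

The inverses $A_k=B_k^{-1}$ satisfy

$$A_{k+1}=A_k-\frac{A_ks_k\otimes A_ks_k}{(A_ks_k,s_k)}+\frac{y_k\otimes y_k}{(y_k,s_k)}. \tag{2.3}$$

The operator $\mathcal U(B,s,y)-B$ has rank at most two, and it is unchanged if $s$ and $y$ are multiplied by the same number. On a set of the form

$$\|B\|\le b,\qquad \|s\|=1,\qquad \|y-s\|\le\tfrac12, \tag{2.4}$$

the map $\mathcal U$ is Lipschitz continuous and has a bounded derivative, with constants $O(1+b)$. We write

$$E_k=I-B_k,\qquad e_k=s_k/\|s_k\|,\qquad P_k=I-e_k\otimes e_k .$$

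DEFINITION 2.1. For $1\le p<\infty$, let $\mathscr B_p$ be the space of selfadjoint compact operators whose eigenvalues are $p$-summable, with the corresponding norm $\|\cdot\|_p$. Let $\mathscr B_\infty$ be the space of all selfadjoint compact operators, with the operator norm. These are separable Banach spaces, and $\mathscr B_2$ is the selfadjoint Hilbert–Schmidt class.

DEFINITION 2.2. A *run* is a sequence generated by (2.2) in which the $x_k$ are distinct points of $D_0$ and $(y_k,s_k)>0$. A run is *regular* in either of two cases:

- it is infinite, $\sum\|x_k-x^*\|<\infty$, and $t_k=1$ for all large $k$;
- it ends with $x_n=x^*$, in which case we put $B_\infty=B_n$.

The local theorem of [15] gives regular runs with all $t_k=1$. Lemma 2.4 below gives regular runs without any smallness of $E_0$. The first lemma collects known facts [3, 8] in the form that we need.

LEMMA 2.3. *Let $E_0$ be compact, and consider an infinite run with $\sum\|x_k\|<\infty$. Then $\{A_k\}$ and $\{B_k\}$ are bounded. For large $k$,*

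$$E_{k+1}=P_kE_kP_k+\Delta_k,\qquad \|\Delta_k\|_1\le CL\sigma_k, \tag{2.5}$$

*where $\sigma_k=\max\{\|x_k\|,\|x_{k+1}\|\}$. Moreover,*

$$E_ke_k\to0,\qquad \|x_k-B_kg_k\|=o(\|x_k\|). \tag{2.6}$$

PROOF. By (2.1), $\|y_k-s_k\|\le L\sigma_k\|s_k\|$. Also $\mathcal U(B_k,s_k,s_k)=I-P_kE_kP_k$. Thus $\Delta_k$ has rank at most four and, for large $k$, norm at most $C(1+\|E_k\|)L\sigma_k$. Since $\sum\sigma_k<\infty$, the sequence $\{E_k\}$ is bounded and (2.5) follows.

Replacing $y_k$ by $s_k$ in (2.3) changes the right side by $O(\sigma_k)$ and produces the inverse of $P_kB_kP_k+e_k\otimes e_k$. Hence $\|A_{k+1}\|\le\max\{1,\|A_k\|\}+C\sigma_k$, and $\{A_k\}$ is bounded.

Put $\Phi_{k,n}=P_{k-1}\cdots P_n$ and $\eta_n=\sum_{j\ge n}\|\Delta_j\|_1$, so that $\eta_n\to0$. Iteration of (2.5) gives

$$\|E_k-\Phi_{k,n}E_n\Phi_{k,n}^*\|_1\le\eta_n,\qquad k\ge n. \tag{2.7}$$

For every $h\in H$,

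$$\|\Phi_{k+1,n}h\|^2=\|\Phi_{k,n}h\|^2-(h,\Phi_{k,n}^*e_k)^2 .$$

Therefore $\Phi_{k,n}^*e_k\to0$ weakly as $k\to\infty$. Since $E_n$ is compact, (2.7) gives $\limsup_k\|E_ke_k\|\le\eta_n$. Hence $E_ke_k\to0$.

Finally, $p_k=-B_kg_k$ is parallel to $e_k$, has norm $O(\|x_k\|)$, and satisfies $x_k+p_k=(x_k-g_k)-A_kE_kp_k$. This proves (2.6). ∎

In particular, every infinite regular run with compact $E_0$ satisfies

$$\gamma_k:=\|x_{k+1}\|/\|x_k\|\to0. \tag{2.8}$$

The next lemma is the argument of Byrd and Nocedal [4], which also works in Hilbert space.

LEMMA 2.4. *Let $E_0$ be compact. Suppose that $f''$ is bounded and uniformly coercive on $D_0$, and that $\{x\in D_0:f(x)\le f(x_0)\}$ is closed in $H$. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that*

$$x_k+tp_k\in D_0,\qquad f(x_k+tp_k)\le f(x_k)+\tfrac14t(g_k,p_k),\qquad p_k=-B_kg_k. \tag{2.9}$$

*Then the method produces a regular run.*

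PROOF. We may assume that $x^*$ is never reached. For the moment use the inner product defined by $A_0$. Then $A_k-I$ has finite rank, and $c_1I\le G\le c_2I$ on $D_0$ for some $c_1,c_2>0$. Put

$$\kappa_k=\frac{(A_kp_k,p_k)}{\|p_k\|^2},\qquad \beta_k=\frac{\|A_kp_k\|^2}{(A_kp_k,p_k)}\ge\kappa_k .$$

Taylor's formula and the closedness of the level set show that every $t\le\kappa_k/c_2$ satisfies (2.9). So the run is defined, and

$$f(x_k)-f(x_{k+1})\ge\tfrac14\min\{1,\kappa_k/(2c_2)\}\,\|g_k\|^2/\beta_k. \tag{2.10}$$

Taking traces and determinants in (2.3), we obtain

$$0\le\operatorname{tr}(A_k-I)-\log\det A_k\le\sum_{j<k}\big(c_2-\log c_1-\beta_j+\log\kappa_j\big).$$

Each number $\beta_j-\log\kappa_j$ is at least $\beta_j-\log\beta_j\ge1$. For at least half of the indices $j<k$ it is therefore at most $2(c_2-\log c_1)$. At these indices $\beta_j$ and $1/\kappa_j$ are uniformly bounded. By (2.10) and $\|g_j\|^2\ge2c_1(f(x_j)-f(0))$, the iterates converge R-linearly.

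Return to the usual inner product. Lemma 2.3 now applies, and (2.6) gives

$$f(x_k+p_k)-f(x_k)=-(\tfrac12+o(1))\|x_k\|^2,\qquad (g_k,p_k)=-(1+o(1))\|x_k\|^2 .$$

Thus $t=1$ is eventually accepted. ∎

Now consider an infinite regular run with compact $E_0$. Let $\lambda_i^\pm(k)$ be the $i$th largest positive eigenvalue of $\pm E_k$, or zero if there is none. The minimax principle and (2.5) give

$$\lambda_i^\pm(k+1)\le\lambda_i^\pm(k)+\|\Delta_k\| .$$

Hence each $\lambda_i^\pm(k)$ has a limit $\mu_i^\pm$, and $\lambda_i^\pm(k)\le\lambda_i^\pm(n)+\eta_n$ for $k\ge n$.

Let $M$ be the set of nonzero numbers among the $\mu_i^+$ and $-\mu_i^-$. The last inequality and the compactness of $E_n$ show that $M$ can accumulate only at zero. They also show that every neighbourhood of $M\cup\{0\}$ contains the spectrum of $E_k$ for large $k$.

For $\mu\in M$, let $\Gamma$ be the circle about $\mu$ whose radius is one third of the distance from $\mu$ to the rest of $M\cup\{0\}$. Let $\Pi_k^\mu$ be the spectral projection of $E_k$ for the eigenvalues inside $\Gamma$.

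LEMMA 2.5. *For each $\mu\in M$ there is a constant $C$ such that, for large $k$,*

$$\|\Pi_k^\mu x_k\|\le CL\|x_k\|^2,\qquad \|\Pi_{k+1}^\mu-\Pi_k^\mu\|\le CL\|x_k\|. \tag{2.11}$$

PROOF. We drop the superscript. By the resolvent identity, the Riesz projection associated with $\Gamma$ is a Lipschitz function on the selfadjoint operators whose spectra keep a fixed distance from $\Gamma$.

Put $e'=(I-\Pi_k)e_k$ and $E_k'=(I-e'\otimes e')E_k(I-e'\otimes e')$. This operator commutes with $\Pi_k$. By (2.5) and (2.8),

$$\|E_{k+1}-E_k'\|\le C(\|\Pi_ke_k\|+L\|x_k\|). \tag{2.12}$$

Since $E_ke_k\to0$, both $\|\Pi_ke_k\|$ and $\|E_{k+1}-E_k\|$ tend to zero. Hence $\|E_k'-E_k\|\to0$. For large $k$, the Riesz projection of $E_k'$ is therefore at distance less than one from $\Pi_k$. It also commutes with $\Pi_k$, so the two are equal. Consequently $\|\Pi_{k+1}-\Pi_k\|$ obeys a bound of the form (2.12).

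Let $a_k=\|\Pi_kx_k\|/\|x_k\|$. For large $k$ we have $\|s_k\|\ge\|x_k\|/2$ and

$$s_k=-B_kx_k+O(L\|x_k\|^2),\qquad x_{k+1}=E_kx_k+O(L\|x_k\|^2).$$

Since $\Pi_k$ commutes with $B_k$, the first relation gives $\|\Pi_ke_k\|\le C(a_k+L\|x_k\|)$. Thus

$$\|\Pi_{k+1}-\Pi_k\|\le C(a_k+L\|x_k\|). \tag{2.13}$$

The second relation gives

$$\tfrac12|\mu|a_k\le\frac{\|\Pi_kE_kx_k\|}{\|x_k\|}\le\gamma_k\big(a_{k+1}+\|\Pi_{k+1}-\Pi_k\|\big)+CL\|x_k\| .$$

By (2.8) and (2.13), it follows that $a_k\le\frac12a_{k+1}+CL\|x_k\|$ for large $k$. Iterate this inequality, using $a_j\le1$ and the eventual monotonicity of $\|x_j\|$. The result is $a_k\le2CL\|x_k\|$, which together with (2.13) proves (2.11). ∎

THEOREM 2.6. *Let* **H1**–**H3** *hold and let $B_0-\Lambda\in\mathscr B_p$, where $1\le p\le\infty$. For every infinite regular run there is a coercive operator $B_\infty$ such that*

$$\|B_k-B_\infty\|_p\to0,\qquad \|A_k-B_\infty^{-1}\|_p\to0 .$$

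*Every eigenvector $v$ of $B_\infty-\Lambda$ with a nonzero eigenvalue satisfies*

$$(v,x_k-x^*)=O(\|x_k-x^*\|^2). \tag{2.14}$$

PROOF. By (2.8) and (2.11), $\Pi_k^\mu$ converges to a projection $\Pi^\mu$, and $\|\Pi_k^\mu-\Pi^\mu\|=O(\|x_k\|)$. If $\tau>0$ and $\pm\tau\notin M$, then

$$\limsup_k\Big\|E_k-\sum_{\mu\in M,\ |\mu|>\tau}\mu\,\Pi^\mu\Big\|\le\tau .$$

Thus $E_k$ converges in operator norm to $E_\infty=\sum_{\mu\in M}\mu\Pi^\mu$. The estimate $\|\Pi^\mu x_k\|=O(\|x_k\|^2)$ follows from (2.11) and proves (2.14).

Let $p<\infty$ and $\varepsilon>0$. Choose $n$ with $\eta_n<\varepsilon$, and approximate $E_n$ within $\varepsilon$ in $\mathscr B_p$ by an operator of finite rank $r$. By (2.7), for $j,k\ge n$ the operator $E_k-E_j$ is within $4\varepsilon$ in $\mathscr B_p$ of an operator of rank at most $2r$. Separating its first $2r$ singular values from the others, we obtain

$$\|E_k-E_j\|_p\le(2r)^{1/p}\|E_k-E_j\|+4\varepsilon .$$

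Hence $\{E_k\}$ is a Cauchy sequence in $\mathscr B_p$. The remaining assertions follow from the boundedness of $\{A_k\}$. ∎

Thus $B_k\to\Lambda$ unless the iterates approach a hyperplane to second order, as in (2.14). For quadratic functions there is an exact criterion, which is the Hilbert space counterpart of the result in [7].

COROLLARY 2.7. *Let $f$ be quadratic and $E_0$ compact. A regular run has $B_\infty\ne\Lambda$ if and only if $x_0$ is orthogonal to some eigenvector of $E_0$ with a nonzero eigenvalue.*

PROOF. Here $L=0$, $g_k=x_k$ and $E_{k+1}=P_kE_kP_k$. Fix $\lambda\ne0$ and $v\ne0$, and consider the property

$$E_kv=\lambda v,\qquad (v,x_k)=0. \tag{2.15}$$

If it holds at $k$, then $v\perp s_k$, so it holds at $k+1$.

Suppose that it holds at $k+1$. Then $v$ lies in the range of $P_k$. Hence $v\perp s_k$, $v\perp x_k$, and $E_kv=\lambda v+cs_k$ for some $c$. We have

$$0=(v,s_k)=-t_k(B_kv,x_k)=t_kc\,(s_k,x_k),$$

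so $c=0$. Thus (2.15) is independent of $k$.

If (2.15) holds, then $E_\infty v=\lambda v$. Conversely, let $E_\infty\ne0$. For an infinite run, (2.11) with $L=0$ gives (2.15) for some $v$, $\lambda$ and large $k$. For a finite run, (2.15) holds at the last index. ∎

## 3. The limit for generic data

In this section all step lengths belong to a fixed countable set $\mathbb T\subset(0,\infty)$ containing $1$. The method of [15] has $\mathbb T=\{1\}$, and the rule (2.9) has $\mathbb T=\{2^{-j}:j\ge0\}$.

DEFINITION 3.1. A *cone* in a Banach space is a nonempty open set that excludes $0$ and is invariant under multiplication by positive numbers. A set $Z$ *avoids* a cone $\mathcal C$ if no difference of two points of $Z$ lies in $\mathcal C$. A set is *thin* if it is a countable union of sets each of which avoids some cone.

Suppose that $Z$ avoids a cone containing the ball of radius $\delta$ about $h$. Split the space as $X_0\oplus\mathbb Rh$. Every difference $w+\tau h$ of points of $Z$, with $w\in X_0$, satisfies $|\tau|\le\|w\|/\delta$. So $Z$ lies in a Lipschitz graph over $X_0$. Thin sets are thus the sets covered by countably many Lipschitz hypersurfaces, a class used by Zajíček [16].

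In a separable space, a set that is thin near each of its points is thin, by the Lindelöf property.

LEMMA 3.2. *Let $\mathcal O$ be open in a separable Banach space $X$, and let $F$ be a $C^1$ map from $\mathcal O$ to a Banach space.*

(a) *A thin subset of $X$ is meagre and is null for every nondegenerate Gaussian measure. If $\dim X<\infty$, it is Lebesgue null.*

(b) *If $Z$ avoids $\mathcal C$ and the range of $F'(\theta)$ meets $\mathcal C$, then $F^{-1}(Z)$ is thin near $\theta$. In particular, for thin $Z$, the points of $F^{-1}(Z)$ at which $F'$ has dense range form a thin set.*

(c) *The set $\{F=0,\ F'\ne0\}$ is thin. If $\mathcal O$ is connected and $F$ is real analytic and not identically zero, then $\{F=0\}$ is thin.*

(d) *Suppose that the values of $F$ are bounded selfadjoint operators on $H$. Then the set of $\theta$ for which some $w\in\ker F(\theta)$ and $h\in X$ satisfy $(w,F'(\theta)[h]w)\ne0$ is thin.*

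PROOF. (a) If $Z$ avoids $\mathcal C$, so does its closure $\bar Z$. For $h\in\mathcal C$ the translates $\bar Z+\tau h$, $\tau\in\mathbb R$, are pairwise disjoint. In particular $\bar Z$ has empty interior.

For a nondegenerate Gaussian measure, the Cameron–Martin space is dense and translation by its elements preserves null sets [1]. Take $h\in\mathcal C$ in that space. If $\bar Z$ had positive measure, so would uncountably many disjoint sets, which is impossible. In finite dimensions Gaussian and Lebesgue null sets coincide.

(b) Choose $h$ with $F'(\theta)h\in\mathcal C$. Let $\theta',\theta''$ be close to $\theta$, and suppose that $\theta''-\theta'=\tau h'$ with $\tau>0$ and $h'$ close to $h$. Then $(F(\theta'')-F(\theta'))/\tau$ is close to $F'(\theta)h$, and so lies in $\mathcal C$. Hence, near $\theta$, the set $F^{-1}(Z)$ avoids a cone about $h$.

(c) Near a point where $F'\ne0$, compose $F$ with a functional that does not annihilate $F'$, and apply (b) to $\{0\}\subset\mathbb R$. In the analytic case, $\{F=0\}$ is contained in the union of the sets $\{F^{(j)}=0,\ F^{(j+1)}\ne0\}$, $j\ge0$.

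(d) Let $(\theta,w)$ be a pair as in the statement, and put $\ell(h)=(w,F'(\theta)[h]w)$, so that $\ell\ne0$. For any two such pairs $(\theta',w')$ and $(\theta'',w'')$, selfadjointness gives

$$\big(w'',(F(\theta'')-F(\theta'))w'\big)=0 .$$

If both pairs lie in a small neighbourhood of $(\theta,w)$, this implies

$$|\ell(\theta''-\theta')|\le\tfrac12\|\ell\|\,\|\theta''-\theta'\| .$$

The first components of the pairs in that neighbourhood therefore avoid a cone. Since $X\times H$ is separable, countably many such neighbourhoods cover all the pairs. ∎

The next lemma is the central step. It compares runs for two functions, because this will be needed in Theorem 3.8.

Given $\bar E\in\mathscr B_\infty$ and $\varepsilon>0$, call an infinite run *$(\bar E,\varepsilon)$-trapped* if, for all $k\ge0$,

$$t_k=1,\qquad \|E_k-\bar E\|\le\varepsilon,\qquad \|x_k\|\le\varepsilon,\qquad \|x_{k+1}\|\le\varepsilon^2\|x_k\| .$$

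LEMMA 3.3. *Let $0\ne\bar E\in\mathscr B_\infty$, and let $\Pi$ be its spectral projection for the set $\{\pm\|\bar E\|\}$. For each $L\ge0$ there is $\varepsilon=\varepsilon(\bar E,L)>0$ with the following property.*

*Let $f$ and $\tilde f$ satisfy* (2.1), *and let $\|\tilde g(x)-g(x)\|\le\delta\|x\|^2$ on $D_0$. Let $(x_k,B_k)$ and $(\tilde x_k,\tilde B_k)$ be $(\bar E,\varepsilon)$-trapped runs for $f$ and $\tilde f$. Put*

$$d_k=\tilde x_k-x_k,\qquad \rho_k=\max\{\|x_k\|,\|\tilde x_k\|\},\qquad m_k=\rho_k\|\tilde B_k-B_k\|+\delta\rho_k^2 .$$

*Then the conditions*

$$d_k\ne0,\qquad \|(I-\Pi)d_k\|\le\|\Pi d_k\|,\qquad m_k\le\varepsilon\|d_k\| \tag{3.1}$$

*cannot all hold at $k=0$.*

PROOF. Put $\lambda=\|\bar E\|$ and $\lambda'=\|\bar E(I-\Pi)\|$. Compactness gives $\lambda'<\lambda$. Take $\varepsilon\le\frac12$ so small that $L\varepsilon\le\frac12$ and the closed ball of radius $\varepsilon$ lies in $D_0$. Below, $C$ depends only on $\bar E$ and $L$.

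Assume (3.1) at the index $k$. Then

$$\|\tilde g_k-g_k-d_k\|\le L\rho_k\|d_k\|+\delta\rho_k^2\le C\varepsilon\|d_k\| .$$

Subtracting the two iterations gives

$$d_{k+1}=d_k-B_k(\tilde g_k-g_k)-(\tilde B_k-B_k)\tilde g_k .$$

The last term has norm at most $2m_k$. Therefore

$$\|d_{k+1}-\bar Ed_k\|\le C\varepsilon\|d_k\|. \tag{3.2}$$

Since $\|d_k\|\le2\|\Pi d_k\|$, we obtain

$$\|\Pi d_{k+1}\|\ge(\lambda-C\varepsilon)\|\Pi d_k\|,\qquad \|(I-\Pi)d_{k+1}\|\le(\lambda'+C\varepsilon)\|\Pi d_k\| .$$

For small $\varepsilon$, the first two conditions in (3.1) therefore hold at $k+1$, and

$$\|\Pi d_{k+1}\|\ge\tfrac12\lambda\|\Pi d_k\|,\qquad \|d_{k+1}\|\ge\tfrac14\lambda\|d_k\|. \tag{3.3}$$

We turn to the third condition. By (3.2), $\|d_{k+1}\|\le C\|d_k\|$. Together with $\delta\rho_{k+1}^2\le m_k$, this gives

$$\|\tilde s_k-s_k\|+\|\tilde y_k-y_k\|\le C\|d_k\| .$$

The larger of $\|s_k\|$ and $\|\tilde s_k\|$ is at least $\rho_k/2$. Also $\|y_k\|\le2\|s_k\|$ and $\|\tilde y_k\|\le2\|\tilde s_k\|$. Hence the normalized pairs $(s_k,y_k)/\|s_k\|$ and $(\tilde s_k,\tilde y_k)/\|\tilde s_k\|$ differ by at most $C\|d_k\|/\rho_k$. Both satisfy (2.4), so

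$$\|\tilde B_{k+1}-B_{k+1}\|\le C\big(\|\tilde B_k-B_k\|+\|d_k\|/\rho_k\big).$$

Using $\rho_{k+1}\le\varepsilon^2\rho_k$ and (3.3), we find

$$m_{k+1}\le C\varepsilon^2(m_k+\|d_k\|)\le C\varepsilon^2\|d_{k+1}\|\le\varepsilon\|d_{k+1}\|$$

for small $\varepsilon$.

Thus (3.1) at $k=0$ implies (3.1) and (3.3) for every $k$. Consequently

$$(\lambda/2)^k\|\Pi d_0\|\le\|d_k\|\le2\rho_k\le2\varepsilon^{2k+1}.$$

This is a contradiction if $\varepsilon^2<\lambda/2$. ∎

For fixed $L$, the open balls with centre $\bar E$ and radius $\varepsilon(\bar E,L)$ cover the separable set $\mathscr B_\infty\setminus\{0\}$. Choose a countable family $\mathcal E_L$ of centres whose balls still cover it. Theorem 2.6 and (2.8) give the following fact.

**(T)** *If an infinite regular run has compact $E_0$ and $B_\infty\ne\Lambda$, then there is $\bar E\in\mathcal E_L$ such that every sufficiently late tail of the run is $(\bar E,\varepsilon(\bar E,L))$-trapped.*

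We must now pass from a tail of the run back to its start. Fix $p$. A *state* is a pair $(x,A)$ with $x\in D_0$, $A$ coercive and $A-I\in\mathscr B_p$. The change of coordinates $B=A^{-1}$ is a diffeomorphism, so it preserves thin sets.

For $t\in\mathbb T$, let $\mathcal T_t(x,A)=(x_+,A_+)$ denote one BFGS step of length $t$. This is a $C^1$ map on the open set of states where $x_+\in D_0$ and $(y,s)>0$. Define

$$N(x,A)=A_+-G(x).$$

LEMMA 3.4. *If $N(x,A)$ is injective, then $\mathcal T_t'(x,A)$ has dense range in $H\times\mathscr B_p$.*

PROOF. The triple $(x,x_+,A_+)$ satisfies the secant equation

$$A_+(x_+-x)=g(x_+)-g(x). \tag{3.4}$$

Conversely, let a nearby triple satisfy (3.4). Put $s=x_+-x$, $y=g(x_+)-g(x)$ and

$$A=A_+-\frac{y\otimes y}{(y,s)}-t\,\frac{g(x)\otimes g(x)}{(g(x),s)} .$$

Then $A$ is close to the original operator and $As=-tg(x)$. By (2.3), $\mathcal T_t(x,A)=(x_+,A_+)$.

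For $w\in H$ put

$$\Sigma(w)=\frac{w\otimes s+s\otimes w}{\|s\|^2}-\frac{(w,s)\,s\otimes s}{\|s\|^4}.$$

Then $\Sigma(w)s=w$ and $\|\Sigma(w)\|_1\le3\|w\|/\|s\|$. So the derivative of (3.4) with respect to $A_+$ has a bounded right inverse, and (3.4) defines a $C^1$ manifold. Its tangent vectors $(\xi,\xi_+,D)$ are the solutions of

$$Ds+(A_+-G(x_+))\xi_+=N\xi. \tag{3.5}$$

By the first paragraph, $(\xi_+,D)$ lies in the range of $\mathcal T_t'(x,A)$ whenever (3.5) has a solution $\xi$.

Now take any $(\xi_+,D)$ and let $w$ be the left side of (3.5). An injective selfadjoint operator has dense range, so we can make $N\xi-w$ arbitrarily small. Replacing $D$ by $D+\Sigma(N\xi-w)$ produces a solution of (3.5). ∎

For the main theorem we need one more assumption.

**H4** $f$ is of class $C^3$, and either $f$ is quadratic or $\{x\in D_0:f'''(x)=0\}$ is thin.

By Lemma 3.2(c), **H4** holds for every real analytic $f$. It also holds for every $C^3$ function with $f'''(x^*)\ne0$, after $D_0$ is made smaller.

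LEMMA 3.5. *Let* **H4** *hold and suppose that $f$ is not quadratic. Then the inverse image under $\mathcal T_t$ of a thin set of states is thin.*

PROOF. By Lemmas 3.2(b) and 3.4, it is enough to show that the states with $\ker N\ne\{0\}$ form a thin set. Note that $N$ is a $C^1$ function of the state.

First suppose that $\ker N$ contains a vector $w$ that is not parallel to $s$. Let $w'\ne0$ be the component of $w$ orthogonal to $s$, and put $D=w'\otimes w'$. Replacing $A$ by $A+\tau D$ leaves $s$ unchanged and replaces $N$ by $N+\tau D$. Since $(w,Dw)=\|w'\|^4>0$, Lemma 3.2(d) shows that these states form a thin set.

The remaining states satisfy $Ns=0$, that is,

$$R(x,x_+):=g(x_+)-g(x)-G(x)(x_+-x)=0 .$$

The map $(x,A)\mapsto(x,x_+)$ has a surjective derivative, because a variation $D$ of $A$ changes $x_+$ by $-A^{-1}Ds$. So it suffices to show that $\{R=0\}$ is thin in $H\times H$.

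The derivative of $R$ with respect to $x_+$ is $G(x_+)-G(x)$. We have

$$\{R=0\}\subset\{R=0,\ G(x_+)\ne G(x)\}\ \cup\ \{G(x_+)=G(x),\ f'''(x)\ne0\}\ \cup\ \{f'''(x)=0\}.$$

The first two sets are thin by Lemma 3.2(c). The third is thin by **H4** and Lemma 3.2(b). ∎

THEOREM 3.6. *Let* **H1**–**H4** *hold, let $1\le p\le\infty$, and let $\mathbb T$ be countable. There is a thin set $Z\subset H\times(\Lambda+\mathscr B_p)$ with the following property. If $B_0-\Lambda\in\mathscr B_p$ and $(x_0,B_0)\notin Z$, then every regular run from $(x_0,B_0)$ with step lengths in $\mathbb T$ has $B_\infty=\Lambda$. For an infinite run,*

$$\|B_k-f''(x^*)^{-1}\|_p\to0,\qquad \|A_k-f''(x^*)\|_p\to0 .$$

PROOF. Suppose first that $f$ is not quadratic. For $\bar E\in\mathcal E_L$, let $W(\bar E)$ be the set of initial pairs $(x,B)$ of $(\bar E,\varepsilon(\bar E,L))$-trapped runs. Apply Lemma 3.3 with $\tilde f=f$ and $\delta=0$. Since $\rho_0\le\varepsilon$, it shows that $W(\bar E)$ avoids the cone

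$$\{(\xi,D)\in H\times\mathscr B_p:\ \|(I-\Pi)\xi\|<\|\Pi\xi\|,\ \|D\|<\|\xi\|\}.$$

Hence the set of states

$$W=\{x=0\}\cup\bigcup_{\bar E\in\mathcal E_L}W(\bar E)$$

is thin. By (T), every regular run with $B_\infty\ne\Lambda$ reaches $W$. Let $Z$ be the union of the inverse images of $W$ under all finite compositions of the maps $\mathcal T_t$, $t\in\mathbb T$. There are countably many such compositions, so $Z$ is thin by Lemma 3.5.

Now let $f$ be quadratic. Let $J$ be a compact interval with rational endpoints that does not contain zero. Consider the open set of pairs $(x_0,E_0)$ for which neither endpoint is an eigenvalue of $E_0$. There the spectral projection $\Pi_J$ of $E_0$ is analytic and has locally constant finite rank $r$ [9].

The Gram determinant of the vectors $E_0^i\Pi_Jx_0$, $0\le i<r$, is therefore analytic. It is nonzero exactly when the eigenvalues in $J$ are simple and none of their eigenvectors is orthogonal to $x_0$. This holds on a dense set, so the zeros of the determinant form a thin set by Lemma 3.2(c). By Corollary 2.7, we may take for $Z$ the union of these zero sets over all $J$.

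In both cases the convergence in $\mathscr B_p$ follows from Theorem 2.6. ∎

COROLLARY 3.7. *Let $f$ be real analytic and strongly convex on $\mathbb R^d$, and use the step rule* (2.9) *with $D_0=\mathbb R^d$. For Lebesgue almost every pair of a point $x_0$ and a symmetric positive definite matrix $B_0$, we have $B_\infty=f''(x^*)^{-1}$.*

PROOF. Replacing $D_0$ by a ball that contains the level set of $x_0$ does not alter the run. Apply Lemma 2.4, Theorem 3.6 and Lemma 3.2(a) on an increasing sequence of balls. ∎

In practice $B_0$ is often prescribed. We next keep both $x_0$ and $B_0$ fixed and vary the higher-order terms of $f$.

Let $D_0$ be bounded. Consider the smooth functions of finitely many continuous linear functionals that vanish at $x^*$ together with their first two derivatives. Let $\mathscr F$ be their completion in the norm $\|\phi\|=\sup_{D_0}\|\phi'''\|$. Polynomial approximation shows that $\mathscr F$ is separable. For $\phi\in\mathscr F$, the function $f+\phi$ has the same Hessian at $x^*$ as $f$, and it satisfies (2.1) with the constant $L+\|\phi\|$.

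THEOREM 3.8. *Let* **H1**–**H3** *hold with $D_0$ bounded, and let $\mathbb T$ be countable. Fix $x_0\ne x^*$ and $B_0$ with $B_0-\Lambda$ compact. For all $\phi$ outside a thin subset of $\mathscr F$, every regular run for $f+\phi$ from $(x_0,B_0)$ with step lengths in $\mathbb T$ is infinite and satisfies $B_k\to\Lambda$ in norm.*

PROOF. For fixed $t_0,\dots,t_n$, the pair $(x_{n+1},B_{n+1})$ is a $C^1$ function of $\phi$ on an open set. We first construct a variation of $\phi$ that changes only the gradient at $x_n$.

Let $w\in H$. Let $r>0$ be at most the distance from $x_n$ to $0$ and to the other points $x_j$, $j\le n+1$. Let $Q$ be the orthogonal projection onto the span of $w,x_0,\dots,x_{n+1}$. Fix a smooth function $\chi$ that equals one near zero and vanishes on $[\frac12,\infty)$, and put

$$\psi(x)=(w,x-x_n)\,\chi\big(\|Q(x-x_n)\|/r\big).$$

Then $\psi\in\mathscr F$ and $\|\psi\|\le C\|w\|/r^2$, with an absolute constant $C$. Its gradient is $w$ at $x_n$ and zero at the other points $x_j$, $j\le n+1$. Denoting differentiation in the direction $\psi$ by a dot, we have $\dot x_j=0$ for $j\le n$ and $\dot g_n=w$.

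*Finite runs.* Suppose that $x_{n+1}=0$. We claim that $\dot x_{n+1}\ne0$ for some $w$. This is clear if $n=0$. If $n\ge1$, differentiate the identity

$$(y_{n-1},s_n)=-t_n(g_n,s_{n-1}).$$

If $\dot s_n=0$ for all $w$, we obtain $s_n=-t_ns_{n-1}$. Then $B_ng_n=s_{n-1}=B_ny_{n-1}$, so $g_{n-1}=0$, which is impossible. By Lemma 3.2(c) and the countability of $\mathbb T$, the functions $\phi$ that admit a finite regular run form a thin set.

*Infinite runs.* Suppose that $f+\phi$ has an infinite regular run with $B_\infty\ne\Lambda$. Choose an integer $L'>L+\|\phi\|$, and choose $\bar E\in\mathcal E_{L'}$ by (T). Let $\Pi$ and $\varepsilon=\varepsilon(\bar E,L')$ be as in Lemma 3.3, and let $v$ be a unit vector in the range of $\Pi$.

For large $n$ we may take $r=\|x_n\|/2$, by (2.8). Take $w=-A_nv$, which is bounded in $n$. The derivative bound on the set (2.4) gives $\|\dot B_n\|\le C/\|x_{n-1}\|$. Hence

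$$\dot x_{n+1}=-B_nw-\dot B_ng_n=v+O(\gamma_{n-1}).$$

Thus $\dot s_n$ and $\dot y_n$ are bounded, and

$$\|\dot B_{n+1}\|\le C/\|x_n\|,\qquad \|\psi\|\le C/\|x_n\|^2 .$$

Put $\rho=2\|x_{n+1}\|=2\gamma_n\|x_n\|$. For large $n$, the vector $(\dot x_{n+1},\dot B_{n+1},\psi)$ therefore lies in the cone

$$\mathcal C=\{(\xi,D,\zeta):\ \|(I-\Pi)\xi\|<\|\Pi\xi\|,\ \ \rho\|D\|+\rho^2\|\zeta\|<\varepsilon\|\xi\|\}.$$

Fix such an $n$, large enough that the tail beginning at $n+1$ is trapped.

Assign to $\phi$ the label $(L',\bar E,t_0,\dots,t_n)$. There are countably many labels. Consider the functions close to $\phi$ that have the same label. Their iterates $x_{n+1}$ have norm less than $\rho$. By Lemma 3.3, their images under the $C^1$ map

$$F(\tilde\phi)=\big(x_{n+1}(\tilde\phi),\,B_{n+1}(\tilde\phi),\,\tilde\phi\big)$$

avoid $\mathcal C$. Since $F'(\phi)\psi\in\mathcal C$, Lemma 3.2(b) shows that the set of functions with this label is thin near $\phi$. The same holds near each of its points, so the set is thin. Taking the union over all labels completes the proof. ∎

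REMARK 3.9. These theorems cannot be strengthened in any of the following three ways.

(1) The hypothesis $B_0-\Lambda\in\mathscr B_p$ cannot be dropped. It is necessary for $\|B_k-\Lambda\|_p\to0$, because $B_k-B_0$ has finite rank.

(2) The exceptional set need not have codimension greater than one. By Corollary 2.7 it contains hypersurfaces when $f$ is quadratic and $\dim H\ge2$.

(3) It is not enough to vary $x_0$ alone. Take $f(x)=\frac12\|x\|^2+\frac14\|x\|^4$ on $\mathbb R^d$, $d\ge2$, and $B_0=\frac12I$. Every run stays on a line through the origin, and $B_k=\frac12I$ on the orthogonal complement of that line.

## 4. Identification of a nonlinear parabolic system

We return to the problem of [15]. The coefficient $q$ in

$$\partial_tu-\Delta u+q^2u^2=0\ \ \text{in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=u_0 \tag{4.1}$$

is estimated from a final observation $z\in L^2(\Omega)$ by minimizing

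$$J(q)=\tfrac12\|u(\cdot,T;q)-z\|_{L^2}^2+\tfrac\alpha2\|q\|_H^2,\qquad \alpha>0 .$$

We make the following assumptions.

**A1.** $\Omega\subset\mathbb R^m$ is a bounded smooth domain, and $H=H^l(\Omega)$ with $l>m/2$.

**A2.** $u_0\in L^\infty(\Omega)$ and $u_0\ge0$.

**A3.** $q^*$ is a local minimizer of $J$ at which $J''(q^*)$ is coercive.

Let $K:H\to H'$ be the Riesz map of the Sobolev inner product.

LEMMA 4.1. *Under* **A1** *and* **A2**, *the functional $J$ is real analytic on $H$, and $K^{-1}J''(q)-\alpha I$ is Hilbert–Schmidt for every $q\in H$.*

PROOF. We have $H\subset L^\infty(\Omega)$. By the comparison principle, (4.1) has a unique bounded solution, and $0\le u\le\|u_0\|_\infty$. If $S$ is the Dirichlet heat semigroup, this solution satisfies

$$u(t)-S(t)u_0+\int_0^tS(t-\tau)\,q^2u(\tau)^2\,d\tau=0 .$$

The left side is a continuous polynomial map from $H\times L^\infty(\Omega\times(0,T))$ to $L^\infty(\Omega\times(0,T))$. Its derivative in $u$ is the identity plus a Volterra operator, and so is invertible. By the analytic implicit function theorem, $q\mapsto u$ is analytic. The same formula at $t=T$ shows that $J$ is analytic.

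Let $u_h$, $u_k$ and $u_{hk}$ be the derivatives of $u$ in the directions $h,k\in H$. They have zero initial and boundary values. With $\mathcal L=\partial_t-\Delta+2q^2u$, they satisfy

$$\mathcal Lu_h=-2qu^2h,\qquad \mathcal Lu_{hk}=-4qu\,u_kh-4qu\,u_hk-2q^2u_hu_k-2u^2hk .$$

The energy estimate and the maximum principle give, uniformly in time,

$$\|u_h\|_{L^2}\le C\|h\|_{L^2},\qquad \|u_k\|_{L^\infty}\le C\|k\|_{L^\infty},\qquad \|u_{hk}\|_{L^2}\le C\|h\|_{L^2}\|k\|_{L^\infty}.$$

We also have

$$J''(q)[h,k]-\alpha(h,k)_H=(u_h(T),u_k(T))_{L^2}+(u_{hk}(T),u(T)-z)_{L^2}.$$

It follows that $\|(K^{-1}J''(q)-\alpha I)h\|_H\le C\|h\|_{L^2}$.

Let $\{h_i\}$ be an orthonormal basis of $H$. Point evaluations are uniformly bounded on $H$, so $\sum_i|h_i(x)|^2\le C$ on $\Omega$. Therefore $\sum_i\|h_i\|_{L^2}^2<\infty$, which proves the Hilbert–Schmidt property. ∎

The last step also shows that the embedding of $H$ in $L^2(\Omega)$ is Hilbert–Schmidt. Hence a point $q\in H$ and a bounded coercive symmetric form $A$ on $H$ determine a Gaussian measure $\nu(q,A)$ on $L^2(\Omega)$, with mean $q$ and Cameron–Martin inner product $A$. The measure $\nu(q^*,J''(q^*))$ is the usual Gaussian, or Laplace, model for the uncertainty of the estimate.

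THEOREM 4.2. *Let* **A1**–**A3** *hold. There are balls $D_1\subset D_0$ about $q^*$ with the following property. Apply the BFGS method to $J$ with the step rule* (2.9), *starting from*

$$q_0\in D_1,\qquad A_0=\alpha K(I+R),$$

*where $R$ is a selfadjoint Hilbert–Schmidt operator on $H$ with $\|R\|<1$. If $q^*$ is reached, keep the sequences constant from then on.*

(a) *For every $(q_0,R)$, including those with $R=0$, we have $q_k\to q^*$, and $A_k-A_0$ converges in the Hilbert–Schmidt norm.*

(b) *For all $(q_0,R)$ outside a thin set,*

$$\|A_k-J''(q^*)\|_2\to0,$$

*and $\nu(q_k,A_k)\to\nu(q^*,J''(q^*))$ in relative entropy and in total variation.*

PROOF. By Lemma 4.1 and **A3**, we can choose $D_0$ so that **H1**–**H4** hold for $J$ and $J''$ is bounded and uniformly coercive on $D_0$. Choose $D_1$ so small that, for $q_0\in D_1$, the level set in Lemma 2.4 lies in a smaller closed ball. That level set is then closed in $H$.

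By Lemma 4.1, $R\mapsto\alpha K(I+R)$ is an affine isomorphism from the selfadjoint Hilbert–Schmidt operators onto $J''(q^*)+\mathscr B_2$. Lemma 2.4 and Theorem 2.6 prove (a). Theorem 3.6 with $p=2$ proves the first assertion of (b).

For the second assertion, use the normalization of Section 2 and let $\lambda_i(k)$ be the eigenvalues of $E_k$. In an orthonormal eigenbasis of $E_k$, the two measures are products of one-dimensional Gaussians with variances $1-\lambda_i(k)$ and $1$. The relative entropy of the first with respect to the second is therefore

$$\tfrac12J''(q^*)[q_k-q^*,q_k-q^*]+\tfrac12\sum_i\big(-\lambda_i(k)-\log(1-\lambda_i(k))\big).$$

The sum is $O(\|E_k\|_2^2)$, so this expression tends to zero. Convergence in total variation follows from Pinsker's inequality. ∎

By Lemma 3.2(a), conclusion (b) holds almost surely if $(q_0,R)$ is drawn from a nondegenerate Gaussian measure conditioned on $q_0\in D_1$ and $\|R\|<1$, however small its variance. We do not know whether it holds for almost every $q_0$ when $R$ is exactly zero.
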